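# Near-Independence under Gaussian Process Mechanisms and the Limits of the PC Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based causal discovery is commonly improved by improving the conditional independence test inside it. Zhang et al. (2011) introduced the kernel-based KCI-test and showed that it raises the success rate of the PC algorithm on random graphs with Gaussian process mechanisms. We study how far such improvements can go in their model. Whichever test is used, PC fails on $n$ observations with probability at least $\exp(-C\log^{11/7}n)$. On three variables the KCI statistic attains the exponent $11/7$. The smallest failure probability of any method is $\exp(-\Theta(\log^2 n))$, so PC needs superpolynomially more data than necessary. For Matérn mechanisms, PC needs $\exp(n^c)$ observations to do what another method does with $n$. The main step is a two-sided estimate of the probability that two effects of a common cause are nearly independent.

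## 1 Introduction

Conditional independence (CI) tests are the basic tool of constraint-based causal discovery. The PC algorithm (Spirtes et al., 2001) deletes an edge as soon as a test declares its endpoints independent given some set, and it uses that set to orient other edges. One therefore expects better graphs from better tests.

Zhang et al. (2011) supported this expectation with an experiment (their Section 4.2.1 and Figure 3). They drew a random directed acyclic graph (DAG) on four variables, with mechanisms from a Gaussian process (GP) prior. They then plotted, against the sample size, how often PC found the correct Markov equivalence class. The KCI-test gave the best curve. We ask how fast this curve can approach one with the best conceivable test, and how fast it can do so without PC.

Earlier work of three kinds bears on this question. The first concerns a single test. Shah and Peters (2020) and Neykov et al. (2021) give worst-case limits, and He et al. (2025) analyze the errors of the KCI-test. These results do not say how often a random causal model is difficult. The second kind shows that exact violations of faithfulness are exceptional (Meek, 1995), also in nonparametric classes (Boeken et al., 2024), but gives no rate.

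The third kind is quantitative and is the closest to ours. Uhler et al. (2013) bound the prior probability that a partial correlation which should be nonzero is smaller than $\lambda$. Lin et al. (2014) show that this probability behaves like a power of $\lambda$ times a power of $\log(1/\lambda)$, and Lungu et al. (2025) study posterior concentration on the graph. These three papers treat linear Gaussian models, which have finitely many parameters. We know of no corresponding rate for GP mechanisms.

In this paper we find that rate for the fork $X\leftarrow Z\to Y$. The dependence between $X$ and $Y$ is below $\lambda$ with probability $\exp(-\Theta(\log^{11/7}(1/\lambda)))$. This is far more likely than an edge of strength below $\lambda$, for which the exponent is $2$. Hence near-violations of orientation-faithfulness (Ramsey et al., 2006) keep PC away from the optimal rate. The resulting failure probabilities are as follows.

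| Method | Gaussian kernel | Matérn kernel |
|---|---|---|
| PC with any test | $\ge\exp(-C\log^{11/7}n)$ | $\ge\exp(-\log^Cn)$ |
| PC with the KCI statistic, three variables | $\le\exp(-c\log^{11/7}n)$ | |
| Best method | $\exp(-\Theta(\log^2n))$ | $\le\exp(-n^c)$ |

## 2 The Model and Measures of Dependence

Fix $d\ge3$. Each arrow $i\to j$ with $1\le i<j\le d$ is present independently with probability $1/2$. The observations are i.i.d. copies of
$$X_j=f_j(X_{\mathrm{pa}(j)})+N_j,\qquad f_j(x)=\sum_{i\in\mathrm{pa}(j)}U_{ij}x_i+W_j(x),$$
with $f_j=0$ for a root. The $N_j$ are standard normal, with density $\varphi$, and the $U_{ij}$ are uniform on $[-2,2]$. The $W_j$ are centred GPs with covariance $\tau^2\prod_i\kappa((x_i-x_i')/w_{ij})$. All of these are independent. The widths $w_{ij}$ lie in a compact subset of $(0,\infty)$, and if they are random we condition on them.

Unless stated otherwise, $\kappa(x)=e^{-x^2/2}$. This is the model of Zhang et al. (2011), who leave the noise level and the law of the roots unspecified. We use one noise level throughout. In the *Matérn case*, $\kappa$ is a Matérn kernel of a fixed order greater than $1$.

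We write $\Pi$ for probability over the mechanisms of a given graph, and $\mathbb E$ for expectation over the data given the mechanisms. Positive constants $c,C$ may depend on the model and change from line to line. All statements are for sufficiently large $n$, $L$, $\ell$ and $H$. Dependence is measured by
$$\Delta(X,Y|Z)\triangleq\|p_{XYZ}-\bar p\|_1,\qquad \bar p\triangleq p_{XZ}\,p_{YZ}/p_Z,$$
written $\Delta(X,Y)$ if $Z$ is empty. We also use the cross-covariance operator $\Sigma_{XY}$ for Gaussian kernels of any fixed widths. It satisfies $\|\Sigma_{XY}\|_{HS}\le\Delta(X,Y)$.

The mechanisms are *$H$-tame* if $|f_j(x)|+|\nabla f_j(x)|\le H(1+|x|)$ for all $j$ and $x$. By Gaussian concentration, this fails with probability at most $e^{-cH^2}$. Induction along the graph shows that under tameness the full vector $X$ and its density $p$ satisfy
$$|X|\le H^C(1+|N|),\qquad \mathbb E|X|^4\le H^C,\qquad\|\nabla p\|_1\le H^C.\tag{1}$$

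We use the following known facts about a GP and its reproducing kernel Hilbert space (RKHS).

**Lemma 1 [Shifts, slices and correlation]** *Let $h$ be the sum of a centred GP with RKHS $\mathcal H$ and an independent random function. Let $E$ be a measurable set of functions.*

*(i) For $u\in\mathcal H$, we have $\Pi(h+u\in E)^2\le e^{\|u\|_{\mathcal H}^2}\,\Pi(h\in E)$.*

*(ii) If $u_1,\dots,u_m\in\mathcal H$ are linearly independent with norms at most $A$, then*
$$\Pi(h\in E)\le A^m\sup_{h^0\in E}\mathrm{vol}\Big\{\theta\in\mathbb R^m:h^0+\sum_i\theta_iu_i\in E\Big\}.$$

*(iii) (Royen, 2014) Symmetric convex events of a centred GP are nonnegatively correlated.*

Item (i) is the Cameron–Martin formula (Bogachev, 1998) combined with the Cauchy–Schwarz inequality. For (ii), write $h=\tilde h+\sum\theta_iu_i$ with $\theta$ Gaussian and independent of $\tilde h$. The precision matrix of $\theta$ is the Gram matrix of the $u_i$, so its density is at most $A^m$.

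The next estimate is of a standard type; see Aurzada et al. (2009) for fixed intervals.

**Lemma 2 [Small balls]** *Let $f$ be a mechanism with one parent, and let $\sqrt\ell\le R\le\ell$. Then*
$$\Pi\Big(\sup_{[-R,R]}|f|\le e^{-\ell}\Big)\ge e^{-CR\ell^{3/2}},\qquad\Pi\Big(\max_{[-R,R]}f-\min_{[-R,R]}f\le2e^{-\ell}\Big)\le e^{-cR\ell^{3/2}}.$$

## 3 The Probability of Near-Independence

### 3.1 General results

Independence forces mixed moments to factorize. We first show that prescribing many such moments of a GP costs about as much as prescribing equally many independent random numbers.

Let $h$ have one or two independent components, each a stationary GP on $\mathbb R$ with a Gaussian kernel, plus an independent random affine function. For distinct monomials $M_1,\dots,M_r$ in $(z,x)$, none a function of $z$ alone, define
$$\mu(h)\triangleq\Big(\int M_j(z,h(z))\,\varphi(z)\,dz\Big)_{j\le r}.$$

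**Theorem 3** *There is $c_0\in(0,1)$ with the following property. Let $J=\lfloor c_0L^{2/7}\rfloor$. If $r\le J^2$ and the monomials have total degree at most $J$, then for every $y\in\mathbb R^r$,*
$$\Pi\big(|\mu(h)-y|_\infty\le e^{-L}\ \text{ and }\ |h(z)|_\infty\le L^4(1+|z|)\text{ for all }z\big)\le2e^{-rL/3}.$$

Proofs are deferred to the Appendix.

### 3.2 Non-adjacent variables

Consider the fork $X\leftarrow Z\to Y$ and the chain $X\to Z\to Y$, with no other arrows.

**Theorem 4 [Forks and chains]** *In the fork,*
$$e^{-CL^{11/7}}\le\Pi\big(\Delta(X,Y)\le e^{-L}\big)\le\Pi\big(\|\Sigma_{XY}\|_{HS}\le e^{-L}\big)\le e^{-cL^{11/7}}.$$
*In the chain, $\Pi(\Delta(X,Y)\le e^{-L})\le e^{-cL^{11/7}}$.*

The exponent comes from a compromise. Let $f$ and $g$ be the mechanisms of the fork. If both have amplitude $e^{-L/J}$, the noise hides all their moments of order above $J$. By Lemma 2, this has log-probability of order $-L^2J^{-3/2}$. About $J^2$ covariances $\mathrm{Cov}(f^j,g^k)$ remain, and cancelling them has log-probability of order $-J^2L$. The two terms balance at $J=L^{2/7}$.

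In the resulting example both mechanisms have amplitude $e^{-O(L^{5/7})}$. For $L=\log n$ this is $n^{-o(1)}$, far above the sampling error.

Rougher priors make weak edges much rarer, as Proposition 6 shows. Near-independence along a path still has quasi-polynomial probability.

**Proposition 5 [Rough mechanisms]** *In the Matérn case, the chain satisfies $\Pi(\Delta(X,Y)\le e^{-L})\ge e^{-L^C}$.*

### 3.3 Adjacent variables and colliders

**Proposition 6** *Suppose that either*

*(a) $i\to j$ is an arrow, and $A$ is a set of non-descendants of $j$ that does not contain $i$; or*

*(b) $d=3$, $(i,j,A)=(1,2,\{3\})$, and the graph contains $2\to3$ and at least one other arrow.*

*Then $\Pi(\Delta(X_i,X_j|X_A)\le e^{-L})\le e^{-cL^2}$. In the Matérn case the bound is $\exp(-e^{cL})$.*

## 4 Application in Causal Discovery

### 4.1 Choice of the hyperparameters

The KCI statistic is $T_{CI}=\frac1n\mathrm{Tr}(\mathbf R_Z\widetilde{\mathbf K}_{\ddot X}\mathbf R_Z\cdot\mathbf R_Z\widetilde{\mathbf K}_Y\mathbf R_Z)$. Here $\ddot X=(X,Z)$, the $\widetilde{\mathbf K}$ are centred Gaussian kernel matrices, and $\mathbf R_Z=\varepsilon(\widetilde{\mathbf K}_Z+\varepsilon\mathbf I)^{-1}$, with $\mathbf R_Z=\mathbf I$ for empty $Z$.

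We need very small error probabilities, so we use a deterministic threshold in place of the asymptotic null distribution. Put $\beta=1/(10d)$ and $\gamma=\beta/(10d)$. Take the width $n^{-\gamma}$ for $\ddot X$ and $Y$, the width $n^{-\beta}$ for $Z$, and $\varepsilon=\sqrt n$. The *thresholded KCI-test* rejects when $T_{CI}>n^{1-\beta/3}$.

**Proposition 7** *For either kernel, the following holds with probability at least $1-\exp(-n^c)$ over the mechanisms and the data. The thresholded KCI-test accepts every true statement $X_i\perp\!\!\!\perp X_j|X_A$, and it rejects whenever $\Delta(X_i,X_j|X_A)\ge n^{-\gamma/2}$. Moreover, the same ridge regression, applied to a truncation of $X_j$, estimates each $\mathbb E\,\mathrm{Var}(X_j|X_A)$ to within $n^{-\gamma/2}$.*

### 4.2 PC with an arbitrary test

Let $\mathrm{err}_n$ be the probability, over the graph, the mechanisms and the data, that a method does not return the true Markov equivalence class.

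PC tries conditioning sets in order of size, starting with the empty set, and records the first one for which independence is accepted. It declares an unshielded triple $X-Z-Y$ a collider if $Z$ is not in the set recorded for $X,Y$. We assume only that the unconditional test uses the data on the pair being tested, and that it rejects with probability at most $1/2$ whenever the pair is independent. The conditional tests are arbitrary and may be oracles.

**Theorem 8 [Limit of PC]** *For every $d\ge3$ and every such choice of tests, PC has*
$$\mathrm{err}_n\ge\exp(-C\log^{11/7}n).$$
*For $d=3$, PC with the thresholded KCI-test has $\mathrm{err}_n\le\exp(-c\log^{11/7}n)$. In the Matérn case, PC has $\mathrm{err}_n\ge\exp(-\log^Cn)$ for every $d\ge3$ and every such choice of tests.*

### 4.3 The optimal rate

For comparison we use the *ordering method* of Chen et al. (2019) and Gao et al. (2020). It repeatedly selects the variable with the smallest estimated residual variance given those already selected. It then draws an arrow $i\to j$ if $i$ precedes $j$ and their independence given the other predecessors of $j$ is rejected. We use the estimates and tests of Proposition 7. The method is not told the true order.

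**Theorem 9 [Optimal rate]** *Let $d\ge3$.*

*(i) Every method has $\mathrm{err}_n\ge\exp(-C\log^2n)$.*

*(ii) The ordering method has $\mathrm{err}_n\le\exp(-c\log^2n)$. In the Matérn case it has $\mathrm{err}_n\le\exp(-n^c)$.*

*(iii) For $d=3$, the bounds in (ii) also hold for PC with the thresholded KCI-test and a modified orientation rule: declare $X-Z-Y$ a collider exactly when $X\perp\!\!\!\perp Y|Z$ is rejected.*

To match the ordering method run on $n$ observations, PC therefore needs at least $\exp(c\log^{14/11}n)$ observations. In the Matérn case it needs at least $\exp(n^c)$. The ordering method exploits the equal noise variances, but item (iii) shows that on three variables CI tests alone reach the same rates.

## 5 Conclusion

We bounded what better CI tests can contribute to PC in the model on which the KCI-test was first evaluated. On three variables, no test improves on the KCI statistic by more than a constant factor in the log-probability of failure. For any number of variables, no test brings PC to the optimal rate.

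Our matching upper bound for PC is proved only for $d=3$, so PC may be worse still on larger graphs. We have not found the exact power of $\log n$ in the Matérn case. The results are asymptotic and give no numerical prediction for the sample sizes of the original experiment.

## Appendix: Proofs

For a polynomial or power series $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. Expanding in Legendre polynomials shows that, for degree at most $j\ge1$ in $q\le3$ variables,
$$\|P\|\le C_*^{\,j}\,\|P\|_{L^2([-1,1]^q)},\tag{2}$$
with an absolute constant $C_*\ge2$.

For the Gaussian kernel of width $w$ on $\mathbb R$, the squared norm $\|u\|^2_{\mathcal H}$ is a constant multiple of $\int|\hat u(\xi)|^2e^{w^2\xi^2/2}d\xi$. Hence, for $b\ge w$,
$$\big\|\cos(\xi z+\vartheta)\,e^{-(z-a)^2/2b^2}\big\|_{\mathcal H}\le C\sqrt b\,e^{C\xi^2}.\tag{3}$$

We need three more lemmas. For either kernel, the spectral density $\hat\kappa$ is positive and decreasing on $[0,\infty)$.

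**Lemma 10** *Let $B\ge1$ and $0<\eta\le1/(2B)$. On any finite subset of a translate of $(\mathbb Z/B)\cup(\mathbb Z/B+\eta)$, the kernel matrix has all eigenvalues at least $c\eta^2\hat\kappa(CB)$.*

**Proof.** The quadratic form is the integral of $|P(\xi)+e^{i\xi\eta}Q(\xi)|^2$ against the rescaled spectral density. Here $P$ and $Q$ are trigonometric polynomials of period $2\pi B$. The values of the squared modulus at $\xi$ and $\xi+2\pi B$ sum to at least $c(B\eta)^2(|P(\xi)|^2+|Q(\xi)|^2)$. Integrate over $[0,2\pi B]$ and use Parseval's identity. ∎

**Lemma 11** *Let $F$ be holomorphic and bounded by a constant on the unit bidisc, with $\|F\|_{L^2([-1,1]^2)}\le\lambda<1$. Then its Taylor coefficients satisfy $|F_{jk}|\le C^{j+k+1}\sqrt\lambda$.*

**Proof.** Put $b=2C_*^2$ and $m=\lceil\log(1/\lambda)/(2\log C_*)\rceil$. The Taylor polynomial of $F(\cdot/b)$ of degree $m$ has $L^2$ norm at most $b\lambda+C(2/b)^m\le C\lambda$. By (2), its coefficients are at most $C\sqrt\lambda$. For $j+k>m$, Cauchy's estimate suffices. ∎

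**Lemma 12** *Let $k\ge1$, and let $P_1,\dots,P_m$ be real polynomials on $\mathbb R^m$ with $\|P_i-\theta_i^k\|\le1/2$. Then, with an absolute constant $C$,*
$$\mathrm{vol}\{\theta\in[-1,1]^m:\max_i|P_i(\theta)|\le\lambda\}\le(C\lambda^{1/(8k)})^m.$$

An exponent of order $m/k$ is known from bounds on log canonical thresholds (de Fernex et al., 2004). We need a constant of the form $C^m$, and obtain it from an auxiliary polynomial in the manner of Siegel's lemma.

**Proof.** We work in the Banach algebra of real power series with finite norm. Let $\mathcal A_0$ be the span of the $k^m$ monomials with all exponents below $k$. Assign every other monomial to the first variable whose exponent is at least $k$. This gives a linear decomposition $u=u_0+\sum_iu_i\theta_i^k$ with $u_0\in\mathcal A_0$ and $\sum_{i\ge0}\|u_i\|=\|u\|$.

The operator $u\mapsto u_0+\sum_iu_iP_i$ is within $1/2$ of the identity. Inverting it gives a linear decomposition $u=u_0'+\sum_iu_i'P_i$ with $u_0'\in\mathcal A_0$ and $\sum\|u_i'\|\le2\|u\|$. After $m$ iterations,
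$$u=\sum_{|\alpha|<m}r_\alpha(u)P^\alpha+\sum_{|\alpha|=m}u_\alpha P^\alpha,\qquad\sum_{|\alpha|=m}\|u_\alpha\|\le2^m\|u\|,$$
where the $r_\alpha$ are linear maps into $\mathcal A_0$.

There are fewer than $4^m$ multi-indices with $|\alpha|<m$. Hence some polynomial $u$ with $\|u\|=1$, of degree below $4k$ in each variable, has all $r_\alpha(u)=0$. On the set in question, $|u|\le(2\lambda)^m$.

A univariate $v$ of degree below $4k$ satisfies $\int_{-1}^1|v|^{-1/(8k)}\le C\|v\|^{-1/(8k)}$. To see this, factorize $v$ and apply Hölder's inequality, using that $\int_{-1}^1(|x-\zeta|/(1+|\zeta|))^{-1/2}dx\le C$ for all $\zeta\in\mathbb C$.

Now integrate $|u|^{-1/(8k)}$ one variable at a time, each time retaining the coefficient polynomial of largest norm. This choice loses a factor of at most $(4k)^{1/(8k)}\le2$ per variable. We get $\int_{[-1,1]^m}|u|^{-1/(8k)}\le C^m$, and Markov's inequality finishes the proof. ∎

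**Proof of Lemma 2.** Write $W(z)=\tau\sum_k\xi_ke^{-z^2/2w^2}(z/w)^k/\sqrt{k!}$ with i.i.d. standard normal $\xi_k$. The basis functions are bounded by $1$. For $k\ge C\ell$ they are bounded by $e^{-k}$ on $|z|\le\sqrt\ell$.

Require $|\xi_k|\le e^{-2\ell}$ for $k<C\ell$ and $|\xi_k|\le k$ otherwise. This has probability at least $e^{-C\ell^2}$ and gives $|W|\le e^{-\ell}/2$ on that interval. Cover $[-R,R]$ by at most $2R/\sqrt\ell$ translates, apply Lemma 1(iii), and require $|U|\le e^{-\ell}/(2R)$. This proves the first bound.

For the second, take $B=\delta\sqrt\ell$ and $\eta=1/(2B)$ with $\delta$ small. By Lemma 10, the increments $f(a/B+\eta)-f(a/B)$, $0\le a<\lfloor RB\rfloor$, have covariance at least $e^{-\ell}\mathbf I$ given $U$. They all lie in $[-2e^{-\ell},2e^{-\ell}]$ with probability at most $(2e^{-\ell/2})^{\lfloor RB\rfloor}$. ∎

**Proof of Theorem 3.** We show that the derivative of $\mu$ is rarely degenerate by treating one linear combination of its components at a time. This strategy goes back to Birch (1962).

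Let $\mathcal T$ be the set of functions satisfying the growth condition. Put $\ell=L/J$, $R=\delta\sqrt L$ and $B=\delta\sqrt\ell$. We will choose a small $\delta$ and a large integer $D$. Neither they nor the constants $c,C$ depend on $c_0$. Note that $J\log L=o(R)$ and $J^2\log L=o(\ell)$.

*Step 1: two families of functions.* Let $z_i=iD\pi/B$ and $\psi_i(z)=\mathrm{sinc}^2(B(z-z_i))$, where $\mathrm{sinc}\,x=\sin x/x$. Then $\psi_i(z_j)=\mathbf 1\{i=j\}$. In the variable $x=B(z-z_i)$,
$$\Psi\triangleq\sum_{j\in\mathbb Z}\psi_j=\frac{\sin^2x}{D^2\sin^2(x/D)}\le1.$$
We claim that for $k\ge1$,
$$\int\psi_i(\Psi^k-\psi_i^k)\,dz\le\frac{C}{DB\sqrt k}.\tag{4}$$
On the period $|x|\le D\pi/2$ we have $\Psi-\psi_i\le D^{-2}\sin^2x$, and hence $\Psi\le e^{-c\min(x^2,1)}$. Since $\Psi^k-\psi_i^k\le k\Psi^{k-1}(\Psi-\psi_i)$, this period contributes at most $C/(D^2\sqrt k)$ to the integral in $x$. On the period numbered $a\ne0$, we have $\psi_i\le C/(aD)^2$ and $\int\Psi^kdx\le CD/\sqrt k$. Summing over $a$ gives (4).

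From now on we keep only the indices with $|z_i|\le R$. With $w$ the largest width of the components of $h$, put
$$\Gamma(x)=e^{-x^2/2-x^2/2w^2},\qquad\chi_i(z)=\psi_i(z)\Gamma(z-z_i)/\varphi(z).$$
The function $\psi_i$ is an average of cosines with frequencies at most $2B$. The ratio $\Gamma(z-z_i)/\varphi(z)$ is a Gaussian bump of width $w$ and height at most $Ce^{CR^2}$. By (3) and the formula preceding it, for small $\delta$,
$$\|\psi_i\|_{\mathcal H}\le e^{\ell/100},\qquad\|\chi_i\|_{\mathcal H}\le e^{L/20}.\tag{5}$$

*Step 2: a single polynomial.* Let $Q(z,x)$ have total degree below $J$, with $\|Q\|\ge1$. Let $E_Q$ be the set of $h\in\mathcal T$ such that $|\int\chi_i\,Q(z,h(z))\,\varphi\,dz|\le2e^{-L/2}$ for all $i$. We claim that
$$\Pi(h\in E_Q)\le\exp(-cL^2J^{-3/2}).\tag{6}$$

Let $Q_k$ be the part of $Q$ that is homogeneous of degree $k$ in $x$. Put $\Lambda=L^{C_1J}$ with $C_1$ large. The largest maximizer $k$ of $\Lambda^{tk}\|Q_k\|$ is nondecreasing in $t$ and takes at most $J$ values. So it is the same at two consecutive members of $t=1,3,\dots,2J+1$. At their midpoint we obtain $\rho=\Lambda^t\in[\Lambda^2,\Lambda^{2J}]$ and $k$ such that
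$$A\triangleq\rho^k\|Q_k\|\ge\Lambda\rho^{k'}\|Q_{k'}\|\quad\text{for all }k'\ne k.$$
In particular $A\ge1/J$. By (2) and homogeneity, there is $v$ with $|v|_\infty=1$ such that $q(z)\triangleq Q_k(z,v)$ has $\|q\|\ge C^{-J}\|Q_k\|$.

Let $I$ be the set of $i$ with $\sum_\zeta|z_i-\zeta|^{-1}\le1$, where $\zeta$ runs over the complex roots of $q$ with multiplicity. A fraction $O(J/R)$ of the $z_i$ lie within $1$ of some $\mathrm{Re}\,\zeta$. Over the other $z_i$, the sum has average $O(J\log R/R)$. Thus $m\triangleq|I|\ge cRB/D$.

For $i\in I$, factorizing $q$ gives $|q(z)/q(z_i)-1|\le e^{|z-z_i|}-1$. It also gives $|q(z)/q(z_i)|\le(2+R)^J$ on the complex unit circle. Consequently $|q(z_i)|\ge L^{-CJ}\|Q_k\|$. Moreover, the function
$$\omega_i(z)\triangleq\Gamma(z-z_i)\,q(z)/q(z_i)$$
satisfies $|\omega_i|\le2$ on $\mathbb R$, and $\omega_i\ge1/2$ for $|z-z_i|\le c$. It follows that
$$b_i\triangleq\int\psi_i^{k+1}\omega_i\,dz\ge\frac{c}{B\sqrt{k+1}},$$
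because the region $|z-z_i|>c$ contributes at most $4B^{-1}(cB)^{-2k-1}$ in absolute value.

Fix $h^0\in E_Q$ and put $S_\theta=\sum_{i\in I}\theta_i\psi_i$. If $h^0+\rho vS_\theta\in\mathcal T$, evaluation at the $z_i$ shows that $\theta\in[-1,1]^m$. For each $z$, the linear form $\theta\mapsto S_\theta(z)$ has norm at most $1$, and $|h^0(z)|_\infty\le(\rho/\Lambda)(1+|z|)$. Hence, as polynomials in $\theta$,
$$\big\|Q(z,h^0+\rho vS_\theta)-\rho^kq(z)S_\theta^k\big\|\le JA\Lambda^{-1}(2+|z|)^J.$$
For $i\in I$, define
$$P_i(\theta)\triangleq\frac1{\rho^kq(z_i)b_i}\int\chi_i\,Q(z,h^0+\rho vS_\theta)\,\varphi\,dz.$$
The denominator has absolute value at least $AL^{-CJ}$. So $P_i$ is within $L^{CJ}/\Lambda$ in norm of $b_i^{-1}\int\psi_i\omega_iS_\theta^k\,dz$. By (4), the latter is within $C/D$ of $\theta_i^k$. We choose $C_1$ and $D$ so that $\|P_i-\theta_i^k\|\le1/2$.

If $h^0+\rho vS_\theta\in E_Q$, then $|P_i(\theta)|\le e^{-L/3}$ for all $i\in I$. For $k=0$ this is impossible. For $k\ge1$, Lemma 12 bounds the volume of such $\theta$ by $e^{-m\ell/25}$. By (5), and because $\log\rho=o(\ell)$, the directions $\rho v\psi_i$ have RKHS norm at most $e^{\ell/50}$. Lemma 1(ii) gives $\Pi(h\in E_Q)\le e^{-m\ell/50}$, which proves (6).

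*Step 3: the derivative of $\mu$.* Let $\mathbf D(h)$ be the matrix with $r$ rows whose columns are the derivatives of $\mu$ when one component of $h$ moves in one direction $\chi_i$. It has at most $L$ columns, and on $\mathcal T$ its entries are bounded by $L^{CJ}$.

If $|a|_\infty=1$, some partial derivative $Q$ of $\sum_ja_jM_j$ with respect to a component of $x$ has $\|Q\|\ge1$. The integrals defining $E_Q$ are then entries of $a^T\mathbf D(h)$. Apply (6) to an $e^{-L}$-net of such vectors $a$ with at most $e^{2rL}$ points. The union of the exceptional events has probability at most
$$\exp(2rL-cL^2J^{-3/2})\le e^{-rL}.$$
The inequality holds for small $c_0$, since $r\le J^2$ and $J^{7/2}\le c_0^{7/2}L$.

For $h\in\mathcal T$ outside this union, $|a^T\mathbf D(h)|_\infty\ge e^{-L/2}|a|_\infty$ for all $a$. By the Cauchy–Binet formula, one of the at most $L^r$ minors of order $r$ then has absolute value at least $(e^{-L/2}/L)^r$.

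*Step 4: counting preimages.* Fix a minor and slice along its $r$ directions, which are linearly independent. On each slice, $\mu$ is a polynomial map $\mathbb R^r\to\mathbb R^r$ of degree at most $J$, and its Jacobian determinant is that minor. By Bézout's theorem, each value has at most $J^r$ nonsingular preimages.

By the area formula, the part of the slice where the minor is large and $|\mu-y|_\infty\le e^{-L}$ has volume at most $(2JLe^{-L/2})^r$. Lemma 1(ii), the bounds (5) and a union bound over the minors give probability at most $(2JL^2e^{-L/2+L/20})^r\le e^{-rL/3}$. ∎

**Proof of Theorem 4, upper bounds.** We may assume that the mechanisms are $L$-tame. Let $J=\lfloor c_0(L/8)^{2/7}\rfloor$, and let $N$ be standard normal.

Consider the fork, with mechanisms $f$ and $g$. The quantity $\|\Sigma_{XY}\|_{HS}^2$ is the integral, against a Gaussian weight, of the squared modulus of the difference between the joint characteristic function and the product of the marginal ones. The noise multiplies this difference by a Gaussian factor. So if $\|\Sigma_{XY}\|_{HS}\le e^{-L}$, then
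$$F(s,u)=\mathbb Ee^{i(sf(N)+ug(N))/L}-\mathbb Ee^{isf(N)/L}\;\mathbb Ee^{iug(N)/L}$$
satisfies Lemma 11 with $\lambda=CLe^{-L}$. With $(V_1,V_2)=(f(N),g(N))$, we obtain
$$|\mathrm{Cov}(V_1^j,V_2^k)|\le e^{-L/7}\qquad(j,k\ge1,\ j+k\le J).\tag{7}$$

Now consider the chain, where $f$ is the mechanism of $Z$ and $g$ that of $Y$. Put $\eta=\exp(-L^{5/7}/100)$. By Lemma 2, except with probability $e^{-cL^{11/7}}$, the range of $f$ on $|x|\le\sqrt L/2$ contains an interval $[t_0-\eta,t_0+\eta]$. We condition on $f$, and so on $t_0$.

Suppose that $\Delta(X,Y)\le e^{-L}$, and let $s$ be real. The function $x\mapsto|\mathbb Ee^{isg(f(x)+N)}-\mathbb Ee^{isY}|$ has integral at most $e^{-L}$ against $\varphi$. On $|x|\le\sqrt L/2$ it is $L^2$-Lipschitz, and there $\varphi\ge e^{-L/7}$. Hence it is at most $e^{-L/3}$ on that interval. Since $|g(t_0+z)|\le L^3(1+|z|)$, the function
$$F(s,u)=\mathbb E\big[e^{isg(t_0+N)/L^3}\,(e^{\eta uN-\eta^2u^2/2}-1)\big]$$
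satisfies Lemma 11 with $\lambda=4e^{-L/3}$.

Let $\mathrm{He}_j$ be the Hermite polynomials. Reading off the coefficients gives
$$|\mathbb E[\mathrm{He}_j(N)\,g(t_0+N)^k]|\le L^{CJ}\eta^{-J}e^{-L/6}\qquad(j\ge1,\ j+k\le J).$$
We have $\eta^{-J}\le e^{L/100}$. Also, $N^j-\mathbb EN^j$ is a combination of $\mathrm{He}_1,\dots,\mathrm{He}_j$ with coefficients at most $L^{CJ}$. So (7) holds with $(V_1,V_2)=(N,g(t_0+N))$.

In both cases, the $2J$ marginal moments of order at most $J$ are bounded by $L^{CJ}$. Round them to multiples of $e^{-L}$. By (7), the vector of the $r=J(J-1)/2$ mixed moments then lies within $e^{-L/8}$ of one of at most $e^{4JL}$ fixed vectors. Theorem 3, with $L/8$ in place of $L$, bounds the probability of this by $2e^{4JL-rL/24}\le e^{-cL^{11/7}}$. ∎

**Proof of Theorem 4, lower bound.** Put
$$J=\lceil L^{2/7}\rceil,\quad\ell=L^{5/7},\quad t=L^{1/14},\quad I=[-2\sqrt L,2\sqrt L],\quad\eta=e^{-C_2\ell},$$
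with $C_2$ a large constant. Note that $(Jt)^2\le C\ell$. Let $\nu$ be the standard normal law conditioned on $I$.

*Step 1: the mechanism of $X$.* Let $f_0(z)=\eta e^{-(z-Jt)^2/2J}$. By (3), $\|f_0\|_{\mathcal H}\le1$. Also $f_0\ge e^{-C\ell}$ on $I$. By Lemmas 1(i) and 2, the event that $|f-f_0|\le e^{-\ell}f_0$ on $I$ has probability at least $e^{-CL^{11/7}}$. Fix such an $f$.

For $0\le j\le J$, let $\nu_j$ be the probability measure proportional to $f^j\nu$. Completing the square shows that $\nu_j$ is within $e^{-\ell/2}$ in total variation of $\mathcal N(a_j,\sigma_j^2)$, where
$$a_j=\frac{jt}{1+j/J},\qquad\sigma_j^2=\frac1{1+j/J}\in[\tfrac12,1],\qquad a_{j+1}-a_j\ge\frac t4.$$
Thus different powers of $f$ weight well separated parts of the line.

*Step 2: a sufficient condition on $g$.* Let $T_k$ be the Chebyshev polynomials. Let $E$ be the set of $g$ with $|g|\le2\eta$ on $I$ and
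$$\Big|\int T_k(g/\eta)\,d\nu_j\Big|\le e^{-2L}\qquad(0\le j\le J,\ 1\le k\le J).$$
These are $r=J(J+1)$ conditions. They give $|\mathrm{Cov}_\nu(f^j,T_k(g/\eta))|\le2e^{-2L}$. Since $x^k$ is a convex combination of $T_0,\dots,T_k$, they also give $|\mathrm{Cov}_\nu(f^j,g^k)|\le2e^{-2L}$ for $j,k\le J$.

Taylor's formula and the bound $\|\varphi^{(j)}\|_1\le\sqrt{j!}$ yield functions $e_j$ such that
$$\Big\|\varphi(\cdot-a)-\sum_{j\le J}a^je_j\Big\|_1\le\frac{|a|^{J+1}}{\sqrt{(J+1)!}},\qquad\|e_j\|_1\le\frac1{\sqrt{j!}}.\tag{8}$$
The function $p_{XY}-p_Xp_Y$ is within $Ce^{-2L}$ in $L^1$ of $\mathrm{Cov}_\nu(\varphi(x-f),\varphi(y-g))$. So every $g\in E$ gives
$$\Delta(X,Y)\le Ce^{-2L}+C(2\eta)^{J+1}\le e^{-L}.$$

*Step 3: solving the conditions.* Let $w$ be the width belonging to $g$. For $\theta\in[-1,1]^r$, put
$$u_\theta(z)=\eta\cos(tz)\,e^{-z^2/(2e^{2\ell})}+\eta\sum_{j,k}\theta_{jk}\sin(tz)\sin(ktz)\,e^{-(z-a_j)^2/2w^2}.$$
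By (3), $\|u_\theta\|_{\mathcal H}\le\eta e^{C\ell}$ with $C$ independent of $C_2$. We choose $C_2$ so that this is at most $1$.

Fix $g^0$ with $|g^0|\le\eta e^{-\ell}$ on $I$, and define
$$F_{jk}(\theta)=\int T_k\big((g^0+u_\theta)/\eta\big)\,d\nu_j\qquad\text{for }|\theta|_\infty\le J^{-10}.$$
On $I$, the argument of $T_k$ is $\cos(tz)+O(J^{-8})$, and at $\theta=0$ the error is at most $2e^{-\ell}$. On $[-1-J^{-2},1+J^{-2}]$ we have $|T_k'|\le CJ^2$ and $|T_k''|\le CJ^4$. The identities $T_k(\cos x)=\cos kx$ and $T_k'(\cos x)\sin x=k\sin kx$ therefore give $|F(0)|_\infty\le e^{-ct^2}$ and
$$\frac{\partial F_{jk}}{\partial\theta_{j'k'}}=k\int\sin(ktz)\sin(k'tz)\,e^{-(z-a_{j'})^2/2w^2}\,d\mathcal N(a_j,\sigma_j^2)+O(J^{-4}).$$
If $j\ne j'$, the integral is $O(e^{-ct^2})$ because the centres are separated. If $j=j'$ and $k\ne k'$, it is $O(e^{-ct^2})$ because the frequencies are separated. In the remaining case it lies in $[c,1]$.

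So the Jacobian matrix is a fixed diagonal matrix $\mathbf E$ with entries in $[c,J]$, plus a matrix with absolute row sums $O(J^{-2})$. The map $\theta\mapsto\theta-\mathbf E^{-1}F(\theta)$ is thus $\frac12$-Lipschitz in the sup norm, and it moves $0$ by $o(J^{-10})$. Its fixed point $\theta^*$ is a zero of $F$ with $|\theta^*|_\infty\le J^{-10}/2$. Since $F$ is $2J$-Lipschitz, $g^0+u_\theta\in E$ whenever $|\theta-\theta^*|_\infty\le e^{-3L}$.

*Step 4: the probability.* By Fubini's theorem and Lemma 2, the average of $\Pi(g+u_\theta\in E)$ over $\theta\in[-1,1]^r$ is at least
$$e^{-3rL}\;\Pi\big(\sup_I|g|\le\eta e^{-\ell}\big)\ge e^{-CL^{11/7}}.$$
Lemma 1(i) gives $\Pi(g\in E)\ge e^{-CL^{11/7}}$, uniformly over the functions $f$ of Step 1. As $f$ and $g$ are independent, the bound follows. ∎

**Proof of Proposition 5.** With probability at least $1/2$, the mechanism $f$ of $Z$ satisfies $|f|\le L/2$ on $[-2\sqrt L,2\sqrt L]$. Put $I=[-L,L]$ and $J=\lceil L^3\rceil$. Let $P_0,\dots,P_J$ be the orthonormal Legendre polynomials for the uniform law $\nu$ on $I$. Let $E$ be the set of $g$ with $|g|\le2$ on $I$ and
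$$\Big|\int P_j\,T_k(g)\,d\nu\Big|\le e^{-3L}\qquad(0\le j\le J,\ 1\le k\le J).$$

For $|a|\le L/2$, the density $\varphi(\cdot-a)$ has mass below $e^{-3L}$ outside $I$. On $I$ it is within $e^{-3L}$ of its Taylor polynomial of degree $J$ about $a$. Let $\alpha_k$ be the coefficient of $T_0$ in $x^k$. By (8), for $g\in E$ the conditional density $\int\varphi(z-a)\varphi(\cdot-g(z))\,dz$ is within $L^Ce^{-3L}$ in $L^1$ of $\sum_{k\le J}\alpha_ke_k$. The latter does not depend on $a$. Hence $\Delta(X,Y)\le e^{-L}$.

Now repeat Steps 3 and 4 above, with $t=J^{20}$ and
$$u_\theta(z)=\cos(tz)+\sum_{j,k}\theta_{jk}\sin(tz)\sin(ktz)P_j(z)\quad\text{on }I.$$
The RKHS is a Sobolev space, so $u_\theta$ extends to $\mathbb R$ with norm at most $L^C$. Take $|g^0|\le J^{-20}$ on $I$, and put $F_{jk}(\theta)=\int P_jT_k(g^0+u_\theta)\,d\nu$ for $|\theta|_\infty\le J^{-12}$.

On $I$ we have $|P_j|\le CJ^{1/2}$ and $|P_j'|\le CJ^{5/2}$. Integration by parts gives $\int P_jP_{j'}\cos(mtz)\,d\nu=O(J^{-17})$ for $m\ge1$. Thus $|F(0)|_\infty=O(J^{-17})$, and the Jacobian matrix is $\mathrm{diag}(k/2)$ up to entrywise errors $O(J^{-5})$. As before, $g^0+u_\theta\in E$ on a cube of side $e^{-4L}$.

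Finally, a Matérn process is bounded by $\lambda$ on a unit interval with probability at least $\exp(-C\lambda^{-C})$ (van der Vaart and van Zanten, 2011). By Lemma 1(iii), $\Pi(\sup_I|g|\le J^{-20})\ge e^{-L^C}$. Step 4 then gives $\Pi(g\in E)\ge e^{-L^C}$. ∎

**Proof of Proposition 6.** Let $\delta$ be small. For the Gaussian kernel take $H=L$ and $R=B=\delta\sqrt L$. In the Matérn case take $H=B=e^{\delta L}$ and $R=1$. Put $m=\lfloor RB\rfloor$. We write $K$ for any bound of the form $e^{C\delta L}$ with $C$ independent of $\delta$. This covers $H^C$, $e^{CR^2}$ and $1/\hat\kappa(CB)$. It suffices to show that the mechanisms are $H$-tame with $\Delta\le e^{-L}$ with probability at most $2(Ke^{-L/2})^m$.

*(a)* Condition on all the randomness in the mechanisms except $W_j$. Let $V$ be the set of non-descendants of $j$. For $0\le a<m$, let $x^a$ be the value of $X_V$ when $N_i=a/B$ and the other noises vanish. Then $x_i^a=x_i^0+a/B$.

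By tameness, there is $\eta=H^{-C}\le1/(2B)$ such that the density of $X_V$ is at least $1/K$ on each cube $x^a+[0,2\eta]^V$. On the projection of such a cube, the density of $(X_i,X_A)$ lies in $[1/K,1]$. Given any point of the projection, the conditional law of $X_V$ assigns mass at least $1/K$ to the cube.

Let $M(x)=\mathbb E[X_j|X_i=x_i,X_A=x_A]$. Under $\Pi$ this is a GP with covariance $\tau^2\kappa((x_i-x_i')/w_{ij})\,G(x,x')$, where $G$ is positive semidefinite. Since $\kappa>0$, we have $G(x,x)\ge1/K$ on the projected cubes.

If $\Delta\le e^{-L}$, then (1) and the Cauchy–Schwarz inequality give $\mathbb E|M-\mathbb E[X_j|X_A]|\le Ke^{-L/2}$. So for at least half of the shifts $y\in[0,\eta]^{A\cup\{i\}}$, all $m$ increments $M(x^a+y+\eta\mathbf e_i)-M(x^a+y)$ are bounded by $Ke^{-L/2}$.

For fixed $y$, Lemma 10 and the Schur product theorem show that these increments have covariance at least $\mathbf I/K$. So they are that small with probability at most $(Ke^{-L/2})^m$. Fubini's theorem gives the claim.

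*(b)* Let $x^a$ be the value of $(X_1,X_2,X_3)$ when $N=(a/B,0,0)$. Again $p\ge1/K$ on the corresponding cubes. If $\Delta\le e^{-L}$, then for at least half of the $y\in[0,\eta]^3$ we have $|\log p-\log\bar p|\le Ke^{-L}$ on all the sets $x^a+y+\{0,\eta\}^3$. The mixed difference of $\log\bar p$ in the first two coordinates vanishes.

If $1\to3$ is absent, the same mixed difference of $\log p$ equals $\eta$ times an increment of $f_2$. If $1\to3$ is present, the mixed difference of $\log p$ in all three coordinates equals $\eta$ times the mixed difference of $f_3$. In this second case we condition on $f_2$, which fixes the evaluation points.

Given the linear coefficients and $y$, we thus have $m$ jointly Gaussian variables bounded by $Ke^{-L}$. Their covariance is at least $\mathbf I/K$, by Lemma 10 in each coordinate and the Schur product theorem. We conclude as in (a). ∎

**Proof of Proposition 7.** Put $\sigma=n^{-\gamma}$ and $\sigma_Z=n^{-\beta}$. We may assume $H$-tameness, where $H=n^c$ and $c$ is so small that every factor $H^C$ below is at most $\sigma^{-1/4}$.

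Let $\xi$ be a Hilbert-valued, $\sigma^{-1}$-Lipschitz function of an observation, with $\|\xi\|\le1$. Put $a(z)=\mathbb E[\xi|Z=z]$ and $e=\xi-a(Z)$. By (1), the gradients of $p_Za$ and $p_Z$ have $L^1$ norm at most $H^C/\sigma$. Hence
$$\mathbb E\|a(Z+u)-a(Z)\|\le|u|H^C/\sigma.$$
Let $\tilde a$ be the convolution of $a\,\mathbf 1\{|z|\le1/\sigma_Z\}$ with $\mathcal N(0,\sigma_Z^2\mathbf I)$. Then $\mathbb E\|a(Z)-\tilde a(Z)\|^2\le\sigma_ZH^C/\sigma$, and the RKHS norm of $\tilde a$ is at most $C\sigma_Z^{-2d}$.

Let $\mathbf H$ be the centring matrix. Then $\mathbf R_Z\mathbf H$ is a contraction that forms the residuals of ridge regression with an intercept. Write $\tilde{\mathbf a}$ and $\mathbf e$ for the vectors of sample values, and $\bar e$ for the sample mean of $e$. The variational definition of ridge regression and the inequality $(\mathbf I-\mathbf R_Z)^2\preceq\widetilde{\mathbf K}_Z/\varepsilon$ give
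$$\|\mathbf R_Z\mathbf H\tilde{\mathbf a}\|^2\le C\varepsilon\sigma_Z^{-4d}=Cn^{0.9},\qquad\|(\mathbf I-\mathbf R_Z\mathbf H)\mathbf e\|^2\le n\|\bar e\|^2+\langle\mathbf e,\widetilde{\mathbf K}_Z\mathbf e\rangle/\varepsilon.$$

An average of $n$ bounded i.i.d. Hilbert-valued variables is within $n^{-0.4}$ of its mean, except with probability $2e^{-cn^{0.2}}$ (Pinelis, 1994). Apply this to $e$, to $k_{\mathcal Z}(\cdot,Z)\otimes e$ with $k_{\mathcal Z}$ the kernel on $Z$, and to $\|a(Z)-\tilde a(Z)\|^2$. It follows that the fitted residuals are within $n^{-\beta/4}$ of the true residuals in root mean square.

Take for $\xi$ the feature maps of $\ddot X$ and of $Y$, and apply the same inequality to the tensor product of their true residuals. We get $|\sqrt{T_{CI}/n}-\|\Sigma\||\le Cn^{-\beta/4}$, where $\Sigma$ is the kernel embedding of $p_{XYZ}-\bar p$. Under CI, $\Sigma=0$ and the test accepts.

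In general, $\|\Sigma\|$ equals $c\sigma^{q/2}$ times the $L^2$ norm of $(p_{XYZ}-\bar p)*\mathcal N(0,\sigma^2\mathbf I/2)$, where $q\le d$ is the dimension of $(X,Y,Z)$. We have $\|\nabla\bar p\|_1\le3\|\nabla p\|_1$. So by (1), this convolution has $L^1$ norm at least $\Delta-\sigma H^C$ on the ball of radius $1/\sigma$. By the Cauchy–Schwarz inequality,
$$\|\Sigma\|\ge c\sigma^d(\Delta-\sigma H^C).$$
If $\Delta\ge\sqrt\sigma$, this exceeds $2n^{-\beta/6}$ and the test rejects.

Finally, take $\xi=\max(-1,\min(1,\sigma X_j))$. The mean squared fitted residual, divided by $\sigma^2$, is within $Cn^{-\beta/4}\sigma^{-2}+\sigma H^C\le\sqrt\sigma$ of $\mathbb E\,\mathrm{Var}(X_j|X_A)$. ∎

**Proof of Theorem 8.** Put $L=\log(4n)$. With constant probability, the graph consists of one fork $X\leftarrow Z\to Y$ and isolated nodes. By Theorem 4, we then have $\Delta(X,Y)\le e^{-L}$ with probability at least $e^{-CL^{11/7}}$.

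On this event, the sample of $(X,Y)$ is within $1/8$ in total variation of a sample from $p_Xp_Y$. So the test accepts with probability at least $3/8$, and PC records the empty set for $X,Y$. Its output then has either a wrong skeleton or the wrong collider $X\to Z\leftarrow Y$. In the Matérn case, use the chain and Proposition 5 instead.

Now let $d=3$. Apply Theorem 4 and Proposition 6 with $L=(\gamma/2)\log n$, together with Proposition 7. Except with probability $\exp(-c\log^{11/7}n)$, the test accepts all true independences, rejects for every adjacent pair and conditioning set, and rejects marginal independence of the ends of a fork or chain. PC then finds the true skeleton. It records the middle node for a fork or chain and the empty set for a collider, so its output is correct. ∎

**Proof of Theorem 9.** *(i)* Put $L=\log(4n)$, and compare the empty graph with a graph that has a single arrow. By Lemma 2, its mechanism is bounded by $e^{-L}$ on $[-2\sqrt L,2\sqrt L]$ with probability at least $e^{-CL^2}$. For each such mechanism, the two samples are within $1/2$ in total variation. So the error probabilities of any method under the two graphs sum to at least $1/2$. Averaging over the mechanisms gives the bound.

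*(ii)* Outside an event of the stated probability, the conclusions of Proposition 7 hold and every quantity $\Delta$ in Proposition 6 is at least $n^{-\gamma/8}$.

Suppose that the selected set $A$ is closed under taking parents, and let $j\notin A$. If $\mathrm{pa}(j)\subseteq A$, then $\mathbb E\,\mathrm{Var}(X_j|X_A)=1$, and at least one $j$ is of this kind. Suppose instead that $j$ has a parent $i\notin A$. The Gaussian channel bound for mutual information and Pinsker's inequality give
$$\mathbb E\,\mathrm{Var}(X_j|X_A)-1\ge2I(X_j;X_{\mathrm{pa}(j)}|X_A)\ge2I(X_j;X_i|X_A)\ge\Delta(X_i,X_j|X_A)^2\ge n^{-\gamma/4}.$$
This exceeds twice the estimation error. By induction, the method finds a topological order. The tests then return exactly the parents of each node.

*(iii)* On the same event, the skeleton is correct as in the proof of Theorem 8. The conditional test accepts for a fork or chain, and by Proposition 6(b) it rejects for a collider. ∎
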